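# The Convergence Area of a Regularized ReLU Neuron on $N$ Gaussian Samples Has Radius of Order $N/d-2$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent for one bias-free $ReLU$ output on $N=(2+\epsilon)d$ noiseless Gaussian samples, with a small $\ell_1$ or $\ell_2$ regularization term. The data determine the teacher $w^*$ once $\epsilon\gg d^{-1/2}$, and the expected dynamics converge in a ball of radius $\|w^*\|$ around it. We prove that this ball does not carry over to the sample dynamics. For small $\epsilon$, the largest ball in which the distance to the optimum decreases has radius between $\frac12\epsilon\|w^*\|$ and $10\epsilon\|w^*\|$. The obstruction is a family of $e^{\Omega(N-2d)}$ spurious local minima of the square loss, which we construct. The full ball is recovered when $N\ge3.363\,d$, and with $\ell_2$ regularization already when $N\ge2.752\,d$.

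## 1 Introduction

Convergence proofs for neural networks often replace the gradient by its expectation. One would like to know whether their conclusions hold for the sample gradient as soon as the data determine the solution. We show that this fails even for a single neuron with Gaussian inputs and no noise.

Theorems 2 and 4 of Kong [1] extend the Lyapunov analysis of Tian [2] to $\ell_2$ and $\ell_1$ regularization. They say that, for large $N$ and a small coefficient $\lambda$, the distance to the optimum decreases in the ball of radius $\|w^*\|$ around $w^*$. This holds with probability $1-A_d$, where
$$A_d=2^{-N}\sum_{i\le d}\binom Ni .$$
Theorem 5 of [1] deduces convergence from a small random start with probability at least about $(1-A_d)/2$. The proofs use the expected gradient, while the experiments use finite samples, down to $N=2d$. Since $A_d\to0$ exactly when $N-2d\gg\sqrt d$, the strongest possible improvement would establish the same ball for the sample gradient throughout this range.

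Soltanolkotabi [3] proved linear convergence on the sample loss from the origin when $N\ge Cd$, with an unspecified constant $C$. More general input distributions are treated in [4, 5]. Spurious minima of one neuron are known for specially built data sets [6, 7] and for $d\gg N$ [8]. Sufficient conditions for their absence in other non-convex empirical risks are given in [9]. We know of no earlier proof that they typically occur for a $ReLU$ neuron on noiseless Gaussian data that determine the teacher.

We construct exponentially many such minima within distance $10\epsilon\|w^*\|$ of the teacher, and show that this distance is optimal up to a factor of 20. The construction follows the idea of incremental message passing for perceptron problems [10, 11, 12] and uses Gaussian conditioning in the manner of Bolthausen [13]. As in [10], a convex problem finishes the construction. We analyze that problem with Gordon's inequality [14, 15], as Stojnic [16] did for the perceptron. Our problem has two additional difficulties: about half of the constraints are exact equalities, and the number of free dimensions can be $o(N)$. We therefore give a direct proof that does not use state evolution.

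## 2 Preliminary

Let $X$ have independent rows $x_1,\dots,x_N\sim\mathcal N(0,I_d)$, and let $\sigma(z)=\max(z,0)$. By homogeneity we take $\|w^*\|=1$. Put $a=Xw^*$ and $y=\sigma(a)$. The loss is
$$E(w)=E_0(w)+\frac\lambda2R(w),\qquad E_0(w)=\frac1{2N}\|\sigma(Xw)-y\|^2,$$
where $R(w)=\|w\|_2^2$ or $\|w\|_1^2$. Accordingly, $\partial R(w)=2w$ or $2\|w\|_1\,\mathrm{sign}(w)$. In the $\ell_1$ case we assume that $w^*$ has no zero coordinate.

Let $D(w)$ be the diagonal matrix of the indicators of $x_i^\top w>0$, and let $D^*=D(w^*)$. With a fixed learning rate $0<\eta\le1/3$, the iteration is $w^{t+1}=w^t+\eta\Delta w^t$, where
$$\Delta w=-\nabla E_0(w)-\frac\lambda2\partial R(w),\qquad \nabla E_0(w)=\frac1NX^\top D(w)(Xw-y).$$
Equation (5) of [1] prints the regularization term with the opposite sign. We use the sign that descends $E$.

Let $\hat w$ be the global minimizer of $E$. The Lyapunov function $\mathcal V=\frac12\|w-\hat w\|^2$ has derivative $\dot{\mathcal V}(w)=(w-\hat w)^\top\Delta w$. As in [1], "small $\lambda$" means below a positive bound that may depend on $X$.

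Let $\mathcal B_\rho$ be the closed ball of radius $\rho$ around $w^*$. We call it **stable** if there is $\kappa>0$ such that, for all small $\lambda\ge0$, the iteration maps $\mathcal B_\rho$ into itself and
$$\|w+\eta\Delta w-\hat w\|\le(1-\kappa)\|w-\hat w\|\qquad(w\in\mathcal B_\rho).$$
In a stable ball, $\dot{\mathcal V}<0$ away from $\hat w$, and the iteration converges at a linear rate independent of $\lambda$.

We call $w$ a **trap** if $E_0(w)>0$ and, for each $i$, either $x_i^\top w<0$ or $x_i^\top w=a_i>0$. To measure how far these constraints are from holding, define
$$\Gamma(z,a)=\mathrm{dist}\big(z,(-\infty,0]\cup\{a\}\big)=\mathbf 1_{z>0}\min(|z|,|z-a|),$$
and let $\Gamma(w)$ be the vector with entries $\Gamma(x_i^\top w,a_i)$.

"With high probability" (w.h.p.) means with probability tending to 1 as $d\to\infty$. With $\epsilon=N/d-2$, our main regime is
$$\epsilon\sqrt d\to\infty,\qquad \epsilon\le\epsilon_0,\tag{1}$$
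where $\epsilon_0>0$ is a sufficiently small absolute constant. This includes every fixed $\epsilon\in(0,\epsilon_0]$.

## 3 Theoretical Analysis

Section 3.1 reduces the dynamics to the zeros of $\Gamma$ and gives two Gaussian tools. Section 3.2 finds balls with no zero other than $w^*$. Section 3.3 constructs the traps, and Section 3.4 combines the two bounds.

### 3.1 Preparation

**Lemma 1**: Suppose that all $a_i\ne0$, that $X^\top D^*X$ is positive definite, and that $\|X\|^2\le3N$. Then for small $\lambda$ the minimizer $\hat w$ is unique and equals $w^*+O(\lambda)$. Moreover:

(a) If $\Gamma(w)\ne0$ on $\mathcal B_\rho\setminus\{w^*\}$, then $\mathcal B_\rho$ is stable.

(b) In the $\ell_2$ case, suppose only that $\Gamma(w)\neq0$ at those $w\in\mathcal B_\rho\setminus\{w^*\}$ with $w^\top(w-w^*)\le0$. Then for small $\lambda>0$ we have $\dot{\mathcal V}<0$ on $\mathcal B_\rho\setminus\{\hat w\}$, and the iteration converges to $\hat w$ from every point of $\mathcal B_\rho$.

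(c) Every trap $\bar w$ is a non-global local minimum of $E_0$. From an open neighborhood of $\bar w$, the iteration stays a fixed distance from $\hat w$ for $\Omega(1/\lambda)$ steps, and forever if $\lambda=0$. If $\partial R(\bar w)^\top(\bar w-w^*)<0$, then $\dot{\mathcal V}(\bar w)>0$ for small $\lambda>0$.

The implied constants may depend on $X$.

*Proof*: On a small ball $\mathcal B_{\rho_0}$, the loss $E$ is a quadratic with Hessian $X^\top D^*X/N+O(\lambda)$. For $\lambda>0$, a global minimizer satisfies $R\le R(w^*)$ and $E_0\le\lambda R(w^*)/2$. Since $w^*$ is the only zero of $E_0$, global minimizers tend to $w^*$ as $\lambda\to0$. Hence $\hat w$ is the minimizer of this quadratic, and $\hat w=w^*+O(\lambda)$. For small $\lambda$, the iteration preserves $\mathcal B_{\rho_0}$ and contracts it toward $\hat w$ at a uniform rate.

Put $S(w)=\frac1N\|D(w)(Xw-y)\|^2$, so that $S(w)\ge\frac1N\|\Gamma(w)\|^2$. For $z>0$ we have $(z-y_i)(z-a_i)\ge(z-y_i)^2$. This gives the familiar inequality $\nabla E_0(w)^\top(w-w^*)\ge S(w)$ (compare [4, 5]). Also $\|\nabla E_0\|^2\le3S$. Expand the square and absorb the terms $O(\lambda\sqrt S)$. For $w'\in\{w^*,\hat w\}$ we obtain, uniformly on bounded sets,
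$$\|w+\eta\Delta w-w'\|^2-\|w-w'\|^2\le-\frac\eta2S(w)-\eta\lambda\,\partial R(w)^\top(w-w^*)+O(\lambda^2).\tag{2}$$

Consider the compact shell $\rho_0\le\|w-w^*\|\le\rho$. In case (a), the continuous function $\|\Gamma\|$ has a positive minimum there, so the right side of (2) is below a negative constant. In case (b), $\max(\|\Gamma(w)\|,w^\top(w-w^*))$ has a positive minimum, so the right side is below a negative constant times $\lambda$. Taking $w'=w^*$ gives invariance of $\mathcal B_\rho$. Taking $w'=\hat w$ gives the other claims of (a) and (b).

Near a trap,
$$E_0(w)=E_0(\bar w)+\frac1{2N}\|D(\bar w)X(w-\bar w)\|^2.$$
So $\bar w$ is a local minimum, and one step increases $\|w-\bar w\|$ by at most $O(\lambda)$. Finally, $\dot{\mathcal V}(\bar w)=-\frac\lambda2\partial R(\bar w)^\top(\bar w-\hat w)$ and $\hat w\to w^*$. $\Box$

The hypotheses of Lemma 1 hold w.h.p. whenever $\epsilon\sqrt d\to\infty$. Indeed, $\mathrm{rank}(D^*)$ is Binomial$(N,\frac12)$, and $\|X\|\le\sqrt N+\sqrt d+o(\sqrt N)$ w.h.p.

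**Lemma 2** (Gordon): Let $G\in\mathbb R^{M\times m}$, $g\in\mathbb R^M$ and $g'\in\mathbb R^m$ have independent standard normal entries. For every set $T\subset\mathbb R^m\times\mathbb R^M\times\mathbb R$ and every real $x$,
$$Prob\Big\{\inf_{(v,z,t)\in T}\big(\|Gv+z\|+t\big)<x\Big\}\le2\,Prob\Big\{\inf_{(v,z,t)\in T}\big(\big\|\,\|v\|g+z\big\|+v^\top g'+t\big)\le x\Big\}.$$

*Proof*: Write each outer norm as a maximum over unit vectors. For finite $T$ this is the Gaussian min-max inequality [14, 15]. For general $T$, exhaust a countable dense subset. $\Box$

**Lemma 3**: Let $G$ be an $M\times m$ standard Gaussian matrix, and let $k<\min(M,m)$. Fix a measurable rule that produces orthonormal vectors $c_1,\dots,c_k\in\mathbb R^M$, where $c_l$ is a function of vectors $g_1,\dots,g_{l-1}\in\mathbb R^M$. Let $Q_l$ be the projection onto $\{c_1,\dots,c_l\}^\perp$. On an extended probability space there is a random orthogonal matrix $O$ with
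$$GO=\big[\,Q_1g_1-\chi_1c_1,\ \dots,\ Q_kg_k-\chi_kc_k,\ Q_kG'\,\big].$$
Here the $g_l$ and the $M\times(m-k)$ matrix $G'$ are standard Gaussian, $\chi_l$ has the chi distribution with $m-l+1$ degrees of freedom, and the $g_l$, $\chi_l$ and $G'$ are all independent.

*Proof*: Suppose that after $l-1$ steps the remaining columns form $Q_{l-1}G_{l-1}$, where $G_{l-1}$ is standard Gaussian and independent of the earlier $g_j,\chi_j$. Condition on these earlier variables and write
$$Q_{l-1}G_{l-1}=c_l\zeta^\top+Q_lG_{l-1},\qquad\zeta=G_{l-1}^\top c_l.$$
The two terms are independent. Multiply on the right by an orthogonal matrix that depends only on $\zeta$ and has first column $-\zeta/\|\zeta\|$. The first term becomes $[-\chi_lc_l,0]$ with $\chi_l=\|\zeta\|$. The second keeps its law and is independent of $\zeta$. By supplying independent Gaussian components in $\ker Q_l$, we can write it as $Q_l[g_l,G_l]$ with $[g_l,G_l]$ standard Gaussian. This completes the induction. $\Box$

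### 3.2 A Lower Bound on the Convergence Area

Let $q(w)$ be the norm of the component of $w$ orthogonal to $w^*$. Define
$$\mu(w)=\min(\|w\|,\|w-w^*\|),\qquad H(w)=\mathbb E\,\Gamma(x^\top w,x^\top w^*)^2,$$
$$\alpha_1=\frac{2\pi^2}{\pi^2-4}<3.363,\qquad\alpha_2=\frac\pi{\pi-2}<2.752.$$
Note that $q\le\mu$.

**Lemma 4**: For every $w$, $H\ge\mu^2/6$ and $H\ge q^2/\alpha_1$. If $w^\top(w-w^*)\le0$, then $H\ge q^2/\alpha_2$. If $\rho=\|w-w^*\|$ is below a small absolute constant, then $H\ge\frac12\rho^2(1-0.9\rho)$.

*Proof*: Let $2w-w^*$ have norm $r$ and make angle $\theta$ with $w^*$, and put $c=\cos\theta$. We have $2\min(|z|,|z-a|)=\big||2z-a|-|a|\big|$. Using also the symmetry $x\mapsto-x$, we get
$$8H=r^2+1-2rK,\qquad K=\frac2\pi\Big(\sqrt{1-c^2}+c\arcsin c\Big).$$
Since $K''(c)=\frac2\pi(1-c^2)^{-1/2}$, both $K$ and $K^2$ are power series in $c^2$ with nonnegative coefficients. They are therefore convex in $c^2$, and so
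$$1-K\ge(1-2/\pi)\sin^2\theta,\qquad1-K^2\ge(1-4/\pi^2)\sin^2\theta.$$
Now $2q=r\sin\theta$ and $4\mu^2=(r-1)^2+2r(1-|c|)$. The condition $w^\top(w-w^*)\le0$ means $r\le1$. The first three claims follow from
$$8H=(r-1)^2+2r(1-K)=(1-rK)^2+r^2(1-K^2).$$
For small $\rho$ we have $\sin\theta\le2\rho$ and $r\le1+2\rho$, so
$$8H=4\rho^2-\frac{4r}\pi(\sin\theta-\theta\cos\theta)\ge4\rho^2\Big(1-\frac8{3\pi}\rho-O(\rho^2)\Big).$$
The last claim follows because $8/(3\pi)<0.85$. $\Box$

**Theorem 1**: The following hold w.h.p.

(a) In regime (1), $\mathcal B_{\epsilon/2}$ is stable for both regularizers.

(b) If $\liminf N/d>\alpha_1$, every $\mathcal B_\rho$ with $\rho<1$ is stable for both regularizers.

(c) If $\liminf N/d>\alpha_2$, the conclusion of Lemma 1(b) holds in the $\ell_2$ case for every $\rho<1$.

*Proof*: We first show that for any sequence $T_d\to\infty$, w.h.p.
$$\|\Gamma(w)\|\ge\sqrt{NH(w)}-\sqrt d\,q(w)-T_d\,\mu(w)\quad\text{for all }w.\tag{3}$$
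Write $w=tw^*+v$ with $v\perp w^*$. Then $Xw=ta+Gv$, where $G$ is standard Gaussian and independent of $a$. Also $\|\Gamma(w)\|=\min_z\|Gv+ta-z\|$, where $z_i$ ranges over $(-\infty,0]\cup\{a_i\}$.

Condition on $a$ and apply Lemma 2 to the triples $\mu^{-1}\big(v,\ ta-z,\ \sqrt d\,q-\sqrt{NH}\big)$ with $w\ne0,w^*$. Because $q\le\mu$, the infimum on the right side of Lemma 2 is at least
$$-\sup_{t,q}\frac{\big|\,\|\Gamma(ta+qg,a)\|-\sqrt{NH}\,\big|}{\mu}-\sigma\big(\|g'\|-\sqrt d\big).\tag{4}$$
The second term is bounded in probability.

For the first term, consider the functions $(a,g)\mapsto\Gamma(ta+qg,a)^2/\mu^2$ on $\mathbb R^2$. They form a fixed two-parameter semialgebraic family, hence a VC-subgraph class, with square-integrable envelope $a^2+g^2$. For such a class, the expected supremum of the absolute centered sum over $N$ samples is $O(\sqrt N)$ [17, Theorems 2.6.7 and 2.14.1]. Since $H/\mu^2\ge1/6$, taking square roots shows that the first term of (4) is also bounded in probability. This proves (3).

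For (a), let $0<\rho=\|w-w^*\|\le\epsilon/2$. Lemma 4 gives
$$NH\ge d\rho^2(1+\epsilon/2)(1-0.45\epsilon)\ge d\rho^2(1+\epsilon/50)^2.$$
Since $q\le\mu\le\rho$, inequality (3) with $T_d=\epsilon\sqrt d/100$ shows that $\Gamma(w)\ne0$.

For (b) and (c), at the relevant points Lemma 4 gives
$$\sqrt{NH}-\sqrt d\,q\ge\big(\sqrt N-\sqrt{\alpha_jd}\big)\mu/\sqrt6$$
with $j=1$ and $j=2$ respectively. By (3) with $T_d=d^{1/4}$, $\Gamma$ can vanish there only at $0$ and $w^*$. Lemma 1 finishes all three cases. $\Box$

### 3.3 An Upper Bound on the Convergence Area

To build a trap, we decide which samples to *fit* ($x_i^\top w=a_i$) and which to *silence* ($x_i^\top w<0$). Once this is decided, the problem is convex. We make the decision from a partial solution, and we build that partial solution so that it anticipates the decision. The following scalar model describes one sample.

Let $W_t$ be a standard Brownian motion, let $u=W_{1/2}$, and let $g$ be an independent standard normal variable. For $b\in\mathbb R$ define
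$$F(b,u,g)=\begin{cases}u+g,&b+u>1,\\ \sigma(b+u+g),&b+u\le1.\end{cases}$$
Here $b$ represents the rescaled value of $a_i$, and $F$ is the correction applied to the sample. The corrected value $b+u+g-F$ equals $b$ in the first case and is at most $0$ in the second.

For a cutoff $\tau$, put
$$\langle f,f'\rangle=\int_{-\infty}^\tau\mathbb E[ff']\,db,\qquad\nu=\tau-\frac1{12},\qquad F_t=\mathbb E[F\mid W_t],\qquad\psi(t)=\langle F_t,F_t\rangle.$$
The number $\nu$ will be the rescaled number of free dimensions.

**Lemma 5**: For all sufficiently large $\tau$,
$$\langle F,F\rangle<\tfrac32\nu,\qquad\psi(t)\ge\nu t+0.02\quad(0\le t\le\tfrac12).$$

*Proof*: Let $\phi,\Phi$ be the standard normal density and distribution function, and let $M_j(x)=\mathbb E\,\sigma(x+g)^j$. Then $M_1=x\Phi+\phi$ is convex, $M_1'=\Phi$, and $M_3'=3M_2$. We need the values
$$\Phi(1)=0.8413\ldots,\qquad M_1(1)=1.0833\ldots,\qquad M_3(1)=4\Phi(1)+3\phi(1)=4.0912\ldots,$$
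$$\Lambda=\int_{-\infty}^1M_1^2=\frac13\Big[xM_1^2-2\phi\Phi+\frac2{\sqrt\pi}\Phi(\sqrt2x)\Big]_{x=1}=0.6020\ldots$$
Below, $o(1)$ refers to $\tau\to\infty$. These errors come from the Gaussian tail event $u<1-\tau$, and they are uniform in $t$.

Integrating over $b$ first gives
$$\langle F,F\rangle=\mathbb E[(u+g)^2(\tau-1+u)]+\int_{-\infty}^1M_2+o(1)=\tfrac32(\tau-1)+\tfrac13M_3(1)+o(1).$$
Since $\frac13M_3(1)<1.364$ and $\frac32\nu=\frac32(\tau-1)+1.375$, the first claim follows.

For the second claim, write $\psi(t)=\langle F,F'\rangle$, where $F'$ uses a copy $(u',g')$ that is conditionally independent given $W_t$. Put
$$\delta=\tfrac12-t,\qquad\bar u=\tfrac12(u+u'),\qquad Z=|u-u'|.$$
The variables $\bar u$ and $Z$ are independent, $\bar u\sim\mathcal N(0,\frac{1-\delta}2)$, and
$$\varrho:=\mathbb EZ=2\sqrt{\delta/\pi}<0.8,\qquad\mathbb EZ^2=2\delta,\qquad\mathbb EZ^3=4\delta\varrho.$$
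Averaging over $g$ turns $F$ into $u$ in the first case and $M_1(b+u)$ in the second. Up to $o(1)$, the integral over $b$ splits into three parts.

- Where both copies are in the first case, the contribution is
$$\mathbb E\big[(\bar u^2-Z^2/4)(\tau-1+\bar u-Z/2)\big]=t(\tau-1)-\tfrac14\varrho+\tfrac34\delta\varrho.$$
- Where exactly one is in the first case, the tangent to $M_1$ at $1$ gives
$$\mathbb E\Big[(\bar u+Z/2)\int_{1-Z}^1M_1\Big]=\mathbb E\Big[\frac Z2\int_{1-Z}^1M_1\Big]\ge M_1(1)\delta-\Phi(1)\delta\varrho.$$
- Where both are in the second case, $M_1(x-Z)\ge M_1(x)-ZM_1'(x)$ gives
$$\mathbb E\int_{-\infty}^1M_1(x)M_1(x-Z)\,dx\ge\Lambda-\tfrac12M_1(1)^2\varrho.$$

Add these and use $\delta=\pi\varrho^2/4$. Up to $o(1)$,
$$\begin{aligned}\psi(t)-\nu t&\ge\Lambda-\tfrac{11}{24}-\big(\tfrac14+\tfrac12M_1(1)^2\big)\varrho+\big(\tfrac{11}{12}+M_1(1)-(\Phi(1)-\tfrac34)\varrho\big)\delta\\&\ge0.14-0.84\varrho+1.5\varrho^2\ \ge\ 0.0224.\qquad\Box\end{aligned}$$

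Fix such a $\tau\ge2$ from now on.

**Lemma 6**: There are $\beta_1,\dots,\beta_k>0$ with $\|\beta\|^2=\frac12$, a representation $u=\sum_l\beta_lg_l$ by independent standard normal variables, and pairwise orthogonal functions $f_l(b,g_1,\dots,g_{l-1})$ such that
$$\langle f_l,f_l\rangle<1,\qquad\langle F,f_l\rangle=\sqrt\nu\,\beta_l.$$
The second and fourth powers of $F$ and of each $f_l$ are integrable over $b\le\tau$ and the Gaussian variables.

*Proof*: Put $\nu'=\nu+0.02$, so that $\psi(t)\ge\nu't+0.01$. Define $t_0=0$ and $t_l=\min(\frac12,\psi(t_{l-1})/\nu')$. This sequence increases to $t_k=\frac12$ in finitely many steps. Set $\beta_l^2=t_l-t_{l-1}$ and $\beta_lg_l=W_{t_l}-W_{t_{l-1}}$.

The martingale increments $h_1=F_0$ and $h_l=F_{t_{l-1}}-F_{t_{l-2}}$ for $2\le l\le k$ are orthogonal. They satisfy
$$\langle F,h_l\rangle=\langle h_l,h_l\rangle=\psi(t_{l-1})-\nu't_{l-1}\ge\nu'\beta_l^2.$$
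Take $f_l=\sqrt\nu\,\beta_lh_l/\langle h_l,h_l\rangle$. Then $\langle f_l,f_l\rangle\le\nu/\nu'<1$. Integrability follows from Gaussian decay as $b\to-\infty$ and Jensen's inequality. $\Box$

**Theorem 2**: There is an absolute constant $\gamma_0>0$ with the following property. In regime (1), w.h.p. $\mathcal B_{10\epsilon}$ contains at least $e^{\gamma_0(N-2d)}$ traps with pairwise different activation patterns $D(w)$. Each of them satisfies
$$w^{*\top}(w-w^*)+2\|w-w^*\|^2<0.\tag{5}$$

*Proof*: Write $Y\approx Y'$ if, for each $\gamma>0$, a small enough choice of $\epsilon_0$ makes $\|Y-Y'\|\le\gamma$ w.h.p. We use finitely many such relations, and all objects in Lemma 6 are fixed before $\epsilon_0$.

**Step 1: rescaling.** Put
$$n=6(N-2d),\qquad s=\sqrt{2\pi}\,\frac nN\le3\sqrt{2\pi}\,\epsilon,\qquad b_i=\frac{a_i}s,\qquad\mathcal I=\{i:b_i\le\tau\}.$$
Each $b_i$ has density $\frac nNe^{-s^2b^2/2}$. Let $\zeta_i$ be i.i.d. vectors with a fixed law, independent of $a$. If $f$ is fixed and $\int_{-\infty}^\tau\mathbb E(|f|+f^2)\,db<\infty$, then
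$$\frac1n\sum_{i\in\mathcal I}f(b_i,\zeta_i)\approx\int_{-\infty}^\tau\mathbb Ef(b,\zeta)\,db.\tag{6}$$
Indeed, the variance is $O(1/n)$, and the mean converges as $s\to0$ by dominated convergence.

We fit every sample outside $\mathcal I$. Let
$$U=\{v\perp w^*:x_i^\top v=0\text{ for all }i\notin\mathcal I\}.$$
The number of positive $a_i$ is $d+n/12+O_P(\sqrt N)$, and $\sqrt N=o(n)$. By (6), about $\tau n$ of them belong to $\mathcal I$. Hence w.h.p. $m=\dim U=d-1-|\mathcal I^c|$, and $m/n\approx\nu$.

Let $p$ be the shortest vector orthogonal to $w^*$ with $x_i^\top p=a_i$ for all $i\notin\mathcal I$. Then $p\perp U$. Given $a$, the inverse Wishart law shows that $\|a_{\mathcal I^c}\|^2/\|p\|^2$ is chi-square with $m+1$ degrees of freedom. Thus $\|p\|^2\le N/n=\sqrt{2\pi}/s$ w.h.p.

We look for traps of the form
$$w=w^*+sv+4s^2(p-w^*),\qquad v\in U,\quad\|v\|^2\le\tfrac32.\tag{7}$$
Every such $w$ has $w^{*\top}(w-w^*)=-4s^2$ and
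$$\|w-w^*\|^2\le\tfrac32s^2+16s^4(\|p\|^2+1)\le1.6s^2<(10\epsilon)^2.$$
So it lies in $\mathcal B_{10\epsilon}$ and satisfies (5). It has $x_i^\top w=a_i$ for $i\notin\mathcal I$. For $i\in\mathcal I$,
$$x_i^\top w/s=b_i+e_i+(Gv)_i,\qquad e_i=4s\,x_i^\top p-4s^2b_i,$$
where $G$ is the restriction of the rows in $\mathcal I$ to $U\cong\mathbb R^m$. Given $a$, the rows outside $\mathcal I$, and the $e_i$, the matrix $G$ is standard Gaussian, because $U$ is orthogonal to $p$ and $w^*$.

**Step 2: choosing the samples to silence.** Append $k$ independent Gaussian rows to $G$. They carry no constraints and serve only to absorb errors.

We apply Lemma 3 with the following rule for $C=[c_1,\dots,c_k]$. The rows of $C$ indexed by $\mathcal I$ form the matrix
$$(C_1)_{il}=n^{-1/2}f_l(b_i,g_{1i},\dots,g_{l-1,i}).$$
The last $k$ rows form the upper triangular Cholesky factor $C_2$ defined by $C_2^\top C_2=I_k-C_1^\top C_1$. Column $l$ of $C_2$ depends only on the first $l$ columns of $C_1$, so the rule is admissible. If the factorization fails at some step, continue from there with any orthonormal vectors.

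By (6) and Lemma 6, $C_1^\top C_1\approx\mathrm{diag}(\langle f_l,f_l\rangle)$, whose diagonal entries are below 1. So w.h.p. the factorization succeeds and $\|C_2^{-1}\|$ is bounded by an absolute constant.

Take $v=O(\beta,v')$ with $\|v'\|\le1$, so that $\|v\|^2\le\frac32$. Put $u=\sum_l\beta_lg_l$, now a vector, and $Q=I-CC^\top$. We have $\chi_l/\sqrt n\approx\sqrt\nu$ and $\mathbb E\|(I-Q_l)g_l\|^2=l$. Lemma 3 therefore gives
$$Gv=u-C\omega+QG'v',\qquad\omega/\sqrt n\approx\sqrt\nu\,\beta,\tag{8}$$
where $\omega\in\mathbb R^k$ depends on neither $G'$ nor $v'$.

Call $i\in\mathcal I$ *fitted* if $b_i+u_i>1$ and *silenced* otherwise. Define the closed convex sets
$$\mathcal C=\{z:\ e_i+z_i=0\text{ for fitted }i,\quad b_i+e_i+z_i\le0\text{ for silenced }i\},$$
$$\mathcal C'=(\mathcal C-u+C\omega)\cap\ker C^\top.$$
The last $k$ coordinates are free in $\mathcal C$. Both sets are independent of $G'$.

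**Step 3: the convex problem is feasible with room to spare.** Let $g$ be a new standard Gaussian vector in $\mathbb R^{|\mathcal I|+k}$. We exhibit a point of $\mathcal C'$ close to $Qg$. For $i\in\mathcal I$ put
$$\tilde F_i=F(b_i,u_i,g_i+e_i).$$
Then $u+g-\tilde F\in\mathcal C$ for any choice of the last $k$ coordinates of $\tilde F$.

The effect of the $e_i$ is negligible. The variables $\zeta_i=x_i^\top p/\|p\|$, $i\in\mathcal I$, are independent standard normal given $a$, and $|e_i|\le7\sqrt s\,(|b_i|+|\zeta_i|)$. When $7\sqrt s\le\frac12$, it follows that
$$|\tilde F_i-F(b_i,u_i,g_i)|^2\le49s\,(|b_i|+|\zeta_i|)^2\,\mathbf 1\big\{b_i+|u_i|+|g_i|+\tfrac12(|b_i|+|\zeta_i|)>0\big\}.$$
By (6), these terms sum to $O(sn)$ w.h.p. Using (6) again, together with Lemma 6,
$$\|\tilde F_{\mathcal I}\|^2/n\approx\langle F,F\rangle,\qquad C_1^\top\tilde F_{\mathcal I}/\sqrt n\approx\sqrt\nu\,\beta.$$

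Choose the last $k$ coordinates of $\tilde F$ so that $C^\top\tilde F=\omega+C^\top g$ exactly. By (8), the bound on $C_2^{-1}$, and $\mathbb E\|C^\top g\|^2=k$, these coordinates divided by $\sqrt n$ are $\approx0$. The point $z'=g-\tilde F+C\omega$ now belongs to $\mathcal C'$, and
$$\frac{\|Q(g-z')\|^2}n=\frac{\|\tilde F\|^2-\|C^\top\tilde F\|^2}n\approx\langle F,F\rangle-\frac\nu2<\nu.$$
The last inequality is Lemma 5. Define the absolute constant $\gamma>0$ by $4\gamma=\sqrt\nu-\sqrt{\langle F,F\rangle-\nu/2}$.

Let $h(c)=\sup_{z\in\mathcal C'}c^\top z$, and let $g'\sim\mathcal N(0,I_{m-k})$ be independent of everything else. W.h.p., every unit vector $c\in\ker C^\top$ satisfies
$$\|g'\|-g^\top c+h(c)\ge\|g'\|-\|Q(g-z')\|\ge2\gamma\sqrt n.$$
Apply Lemma 2, conditionally on $C$ and $\mathcal C'$, to the matrix $G'^\top$ and the triples $(c,0,h(c))$ with $h(c)<\infty$. It shows that w.h.p.
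$$\|G'^\top c\|+h(c)\ge\gamma\sqrt n\quad\text{for all unit }c\in\ker C^\top.\tag{9}$$

Now let $\xi\in\ker C^\top$ with $\|\xi\|\le\gamma\sqrt n$. The compact convex set $\{QG'v':\|v'\|\le1\}$ must meet $\mathcal C'+\xi$. Otherwise, strict separation inside $\ker C^\top$ would give a unit vector $c$ with $h(c)+c^\top\xi<-\|G'^\top c\|$, contradicting (9).

Any $\xi\in\mathbb R^{\mathcal I}$ extends to a vector in $\ker C^\top$ by appending $-C_2^{-\top}C_1^\top\xi$. This increases its norm by at most a constant factor. So there is an absolute constant $\gamma'>0$ such that w.h.p., simultaneously for all $\xi\in\mathbb R^{\mathcal I}$ with $\|\xi\|\le\gamma'\sqrt n$, some $w$ of the form (7) satisfies
$$x_i^\top w=a_i+s\xi_i\quad(i\text{ fitted}),\qquad x_i^\top w\le s\xi_i\quad(i\text{ silenced}).\tag{10}$$

**Step 4: counting.** By (6), the number of fitted samples with $0<b_i\le1$ is w.h.p. at least a positive constant times $n$. Choose a set $J$ of such samples whose size is a small constant times $n$, with $4|J|\le\gamma'^2n/2$.

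For each nonempty $J'\subset J$, put $\xi_i=-2$ on $J'$, $\xi_i=-1/N$ on the silenced samples, and $\xi_i=0$ elsewhere. Then (10) gives a point $w$ with $x_i^\top w<0$ on $J'$ and on the silenced samples, and with $x_i^\top w=a_i\ne0$ on all other samples. The labels on $J'$ are positive, so $E_0(w)>0$ and $w$ is a trap.

Different sets $J'$ give different activation patterns. This yields $2^{|J|}-1\ge e^{\gamma_0(N-2d)}$ traps. $\Box$

### 3.4 The Final Result

**Theorem 3**: In regime (1) we have $A_d\to0$, and the following hold w.h.p.

(a) For both regularizers, the supremum $\rho^*$ of the radii of stable balls satisfies
$$\frac12\Big(\frac Nd-2\Big)\le\rho^*\le10\Big(\frac Nd-2\Big).$$

(b) The ball $\mathcal B_{10\epsilon}$ contains $e^{\Omega(N-2d)}$ non-global local minima of $E_0$ with different activation patterns. From a neighborhood of each, the iteration fails to converge to $\hat w$ when $\lambda=0$, and needs $\Omega(1/\lambda)$ steps to approach it when $\lambda>0$ is small.

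(c) For small $\lambda>0$, $\dot{\mathcal V}$ is negative on $\mathcal B_{\epsilon/2}\setminus\{\hat w\}$ and positive at each of these points. This holds for every teacher in the $\ell_2$ case, and for teachers with all $|w^*_j|=d^{-1/2}$ in the $\ell_1$ case.

*Proof*: A trap is a fixed point when $\lambda=0$, so no ball containing one is stable. Parts (a) and (b) therefore follow from Theorem 1(a), Theorem 2 and Lemma 1(c).

For (c), put $v=w-w^*$ for a trap $w$ from Theorem 2. By Lemma 1(c), it suffices to show that $\partial R(w)^\top v<0$. In the $\ell_2$ case, $w^\top v=w^{*\top}v+\|v\|^2<0$ by (5). In the $\ell_1$ case, a coordinate can change sign only if $|v_j|\ge d^{-1/2}$, and then $|v_j|\le\sqrt d\,v_j^2$. Hence
$$\mathrm{sign}(w)^\top v\le\sqrt d\,\big(w^{*\top}v+2\|v\|^2\big)<0.\qquad\Box$$

Above the explicit ratios of Theorem 1, the success probability of about $1/2$ in Theorem 5 of [1] can be raised to $1-o(1)$ for the sample dynamics.

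**Theorem 4**: Let $w^1$ be independent of $X$ and uniform in a ball of radius $r_d\to0$ around the origin. If $\liminf N/d>\alpha_1$, then w.h.p. $w^t\to\hat w$ for both regularizers and all small $\lambda\ge0$. For $\ell_2$ regularization and small $\lambda>0$, it suffices that $\liminf N/d>\alpha_2$.

*Proof*: The angle between $w^1$ and $w^*$ tends to $\pi/2$ in probability, so $S(w^1)\to1/4$ in probability by Chebyshev's inequality. By (2), w.h.p. $\|w^2-w^*\|^2\le1-\eta/10$ for small $\lambda$. Now apply Theorem 1(b) or (c). $\Box$

## 4 Comparison of the Regimes and Analysis

The table collects the proved statements, each of which holds w.h.p.

| Sample size | Regularization | Convergence area around $w^*$ |
|---|---|---|
| $\sqrt d\ll N-2d\le\epsilon_0d$ | none, $\ell_1$ or $\ell_2$ | stable radius between $\epsilon/2$ and $10\epsilon$ |
| $N\ge2.752\,d$ | $\ell_2$, $\lambda>0$ | convergence in every ball of radius below 1 |
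| $N\ge3.363\,d$ | none, $\ell_1$ or $\ell_2$ | every ball of radius below 1 is stable |

$(i)$ The quantity $A_d$ controls whether the teacher is determined, but it does not control the convergence area. For $N=2d+\lceil d^{2/3}\rceil$, we have $A_d\to0$ while the stable radius is of order $d^{-1/3}$.

$(ii)$ For the sample gradient, the hypothesis of large $N$ in Theorems 2 and 4 of [1] must mean $N>(2+\epsilon_0)d$. The threshold for the full ball is thus strictly above the threshold for identifying the teacher.

$(iii)$ For $\lambda>0$ we prove that the Lyapunov inequality fails and that convergence is delayed. We do not prove that the traps persist as local minima of $E$, or that a random start falls into one.

## 5 Conclusion and Future Work

We determined, up to a factor of 20, the radius of the ball in which the Lyapunov analysis of a $ReLU$ neuron holds for the sample gradient near $N=2d$. The radius vanishes linearly in $N/d-2$, because exponentially many spurious minima of the square loss lie at that distance from the teacher.

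We did not compute $\epsilon_0$, and the exact ratio above which the full ball is stable remains open between $2+\epsilon_0$ and $3.363$. It is also open whether arbitrarily small weight decay eventually carries the iteration out of every trap for all ratios above 2.
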